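\documentclass[envcountsect,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Nearly Tight Envy-Free Revenue Bounds for Subadditive Buyers Whose Budgets Cover Single Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study revenue maximization with pairwise envy-free bundle prices for $m$ items and $n$ buyers with hard budgets. The problem is very hard to approximate in general. In matching markets, where each buyer has a single value for all the items she wants, it admits a constant approximation when budgets are at least these values. We determine, up to a $\log\log n$ factor, what the same condition guarantees for arbitrary monotone subadditive valuations. If each buyer's budget covers her value for every single item, then any allocation can be converted in polynomial time into an envy-free outcome whose revenue is an $\Omega(1/\log^2 n)$ fraction of the liquid welfare of that allocation. This gives an $O(\log^2 n)$-approximation with demand queries, and with value queries for submodular buyers. Conversely, in subadditive markets that satisfy the condition and have $m=n^{\Theta(\log n)}$ items, the optimal liquid welfare can exceed the optimal envy-free revenue by a factor $\Omega(\log^2 n/\log\log n)$. In such markets, approximating the optimal envy-free revenue within $o(\log^2 n/\log\log n)$ requires $2^{m^{1-o(1)}}$ bits of communication.
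\end{abstract}

\section{Introduction}

A seller has $m$ indivisible items and faces $n$ buyers whose valuations and budgets she knows. She gives each buyer a bundle and charges a payment for it. The outcome is \emph{pairwise envy-free} if every buyer can afford her payment, has nonnegative utility, and does not prefer the bundle and payment of another buyer. The seller wants to maximize her revenue.

Without budgets, an $\Omega(1/\log n)$ fraction of the optimal welfare can always be collected in this way \cite{FGL}. With budgets, the corresponding benchmark is the \emph{liquid welfare} \cite{DPL}, in which each value is capped at the buyer's budget. No fraction of it can be guaranteed. If two buyers have budget $1$ and value $2$ for a single item, then the item cannot be sold: at any price that they can pay, the loser envies the winner. The problem is also hard to approximate within polynomial factors, already in matching markets \cite{CLSZ}.

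Colini-Baldeschi, Leonardi and Zhang \cite{CLZ} identified a natural condition that removes these obstacles. In a matching market, buyer $i$ has one value $v_i$ for every item that she wants, and they give a $4$-approximation when $b_i\ge v_i$ for all $i$. Their condition makes sense for any valuation: \emph{each budget covers the buyer's value for every single item}. Borrowing a term from \cite{MT}, we call such buyers \emph{budget compatible}. The auction of \cite{CLZ}, however, depends on each buyer being indifferent among the items that she wants. We ask how much revenue the condition itself guarantees.

\subsection{Our results}

We answer this question for the whole class of monotone subadditive valuations. For budget compatible buyers in this class we prove the following.

\begin{itemize}
\item Given any allocation, a deterministic polynomial-time algorithm that uses value queries finds a pairwise envy-free outcome whose revenue is an $\Omega(1/\log^2 n)$ fraction of the allocation's liquid welfare (Theorem~\ref{thm:upper}). This yields an $O(\log^2 n)$-approximation to the optimal envy-free revenue, which is randomized and uses demand queries. For submodular buyers it is deterministic and uses only value queries (Corollary~\ref{cor:approx}).
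\item There are markets with $m=n^{\Theta(\log n)}$ items in which every pairwise envy-free outcome earns an $O(\log\log n/\log^2 n)$ fraction of the optimal liquid welfare. On markets of this size, an $o(\log^2 n/\log\log n)$-approximation to the optimal envy-free revenue requires $2^{m^{1-o(1)}}$ bits of communication (Theorem~\ref{thm:lower}).
\end{itemize}

So, as functions of $n$, both the loss against liquid welfare and the best approximation ratio with polynomial communication are $(\log n)^{2-o(1)}$. Compared with markets without budgets, compatible budgets cost essentially one more logarithm.

The two proofs explain where this logarithm comes from. Build a bundle one item at a time, and follow the lowest price at which nobody envies it. This price rises in jumps. A jump may end just above a budget shared by several buyers, so that none of them can buy. We show that if too many jumps have about the same length, then an auction can raise the utilities of the buyers who cause them. Only $O(\log n)$ lengths matter. The lower bound uses a dyadic system of budgets to make one set of buyers block at all these lengths at once.

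A factor $\log\log n$ remains between the bounds. The lower bound uses general subadditive valuations, and it does not exclude better ratios for additive or submodular buyers.

\subsection{Related work}

\textit{Envy-free pricing with budgets.} Feldman et al.\ \cite{FFLS} gave a $2$-approximation for identical items. Matching markets are treated in \cite{CLSZ,CLZ}. The algorithm of \cite{CLZ} for $b_i\ge v_i$ has a constant ratio and uses item prices, so our result does not supersede it in that setting. The closest work on richer valuations is by Markakis and Telelis \cite{MT}. They show that the unrestricted problem is inapproximable even for two identical additive buyers. For budget compatible buyers they give approximations for submodular valuations over preference subsets and for identical subadditive valuations. For additive valuations they obtain a constant ratio when the number of buyers is constant. We know of no earlier polylogarithmic guarantee for arbitrary subadditive, or even arbitrary submodular, buyers.

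\textit{Equilibria with bundles.} Feldman, Gravin and Lucier \cite{FGL} convert any allocation into an equilibrium over bundles, in markets without budgets. Theorem~\ref{thm:upper} is a reduction of the same kind. Dughmi et al.\ \cite{DEFFL} handle budgets by selling lotteries, with liquid welfare as the objective. Our outcomes contain no lotteries, and envy-freeness is exact.

\textit{Techniques.} The auction of Section~\ref{sec:auction} is that of Demange, Gale and Sotomayor \cite{DGS}, as extended to budgets by D\"utting, Henzinger and Weber \cite{DHW}. Its potential is a budgeted form of the Lyapunov function in \cite{Aus}. We also use unit-demand equilibria with raised prices, in the spirit of \cite{GHK,FGL}, and the stack method for interval packing \cite{BBFNS,BD}. The random partitions in the lower bound follow Nisan \cite{Nis}.

\section{Preliminaries}

Let $I$ be the set of $n\ge2$ buyers and $J$ the set of $m$ items. Buyer $i$ has a budget $b_i\in\mathbb{Q}_{\ge0}$ and a valuation $v_i:2^J\to\mathbb{Q}_{\ge0}$. Throughout, valuations are monotone, satisfy $v_i(\emptyset)=0$, and are subadditive: $v_i(S\cup S')\le v_i(S)+v_i(S')$. Buyers are \emph{budget compatible}: $v_i(\{j\})\le b_i$ for all $i$ and $j$.

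An outcome consists of disjoint bundles $X_i$ and payments $p_i\ge0$. Buyer $i$'s utility for a bundle $S$ at price $p$ is $v_i(S)-p$ if $p\le b_i$, and $-\infty$ otherwise. The outcome is \emph{envy-free} if each buyer's utility for her own pair $(X_i,p_i)$ is nonnegative and at least her utility for every pair $(X_{i'},p_{i'})$. This is the pairwise notion of \cite{CLZ}. We write $\OPT$ for the optimal envy-free revenue.

The \emph{liquid value} $w_i(S)=\min\{b_i,v_i(S)\}$ is monotone and subadditive. The liquid welfare of an allocation $O$ is $\LW(O)=\sum_i w_i(O_i)$, and $\LW^*$ is its maximum. Clearly $\OPT\le\LW^*$.

A value query returns $v_i(S)$. A demand query at item prices $y$ returns a maximizer of $v_i(S)-y(S)$, where $y(S)=\sum_{j\in S}y_j$. Running times are polynomial in $n$, $m$ and the bit length of the numbers. Logarithms are in base $2$.

\subsection{Ascending price auction}\label{sec:auction}

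Fix a nonempty set $A$ of buyers and a family $\F$ of disjoint bundles, each with a reserve $r(S)\ge0$. In this subsection all values, budgets and reserves are integers. For $u\in\mathbb{Z}_{\ge0}^A$ let
\[
\pi_u(S)=\max\Big\{r(S),\ \max_{i\in A}\min\{v_i(S)-u_i,\ b_i+1\}\Big\}.
\]
This is the least integer price, not below the reserve, at which no buyer $i\in A$ gets utility more than $u_i$ from $S$. It is nonincreasing in $u$.

A pair $(i,S)$ is \emph{tight} if $v_i(S)-u_i=\pi_u(S)\le b_i$. The vector $u$ is \emph{supported} by $\F$ if the buyers with $u_i>0$ can be matched to distinct bundles of $\F$ along tight pairs. Selling the matched bundles at prices $\pi_u$, and nothing else, is then envy-free among the buyers of $A$ and gives them the utilities $u$.

\begin{lemma}\label{lem:auction}
There is a coordinatewise greatest supported vector $u^\F$, computable in polynomial time. For every $\Delta\in\mathbb{Z}_{\ge0}^A$,
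\[
\sum_{S\in\F}\big(\pi_{u^\F}(S)-\pi_{u^\F+\Delta}(S)\big)\le\sum_{i\in A}\Delta_i .
\]
\end{lemma}

\begin{proof}
Start from any $u$ that dominates all supported vectors, for instance $u_i=\sum_{S\in\F}v_i(S)$. Maintain a matching of tight pairs whose buyers have $u_i>0$. While some buyer $i_0$ with $u_{i_0}>0$ is unmatched, let $B$ and $\mathcal N$ be the buyers and bundles reachable from $i_0$ by alternating paths of tight pairs. If $\mathcal N$ contains an unmatched bundle, augment. Otherwise $|\mathcal N|=|B|-1$. In that case decrease $u_i$ by one for all $i\in B$, and delete the matched pairs that are no longer tight or whose buyer now has $u_i=0$.

A decrease raises the price of each bundle of $\mathcal N$ by exactly one. The other prices do not change, because a pair that is not tight has $v_i(S)-u_i<\pi_u(S)$ or $b_i+1\le\pi_u(S)$. Hence $\Phi(u)=\sum_i u_i+\sum_{S\in\F}\pi_u(S)$ decreases.

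We claim that $u$ continues to dominate every supported vector $u^*$. Otherwise, just before some decrease, the set $E=\{i\in B:u^*_i=u_i\}$ is nonempty. Each $i\in E$ has $u_i^*>0$, and so is matched under $u^*$ to a bundle $S_i$. We have
\[
\pi_u(S_i)\ge v_i(S_i)-u_i=\pi_{u^*}(S_i)\ge\pi_u(S_i).
\]
So the two prices agree, $(i,S_i)$ is tight at $u$, and $S_i\in\mathcal N$. Any $i'\in B$ that is tight on $S_i$ at $u$ can afford this price and gets $u_{i'}$ from it. Thus $u^*_{i'}\ge u_{i'}$, and $i'\in E$. The $|E|$ bundles $S_i$ therefore have at most $|E|$ tight neighbors in $B$. But they have $|E|$ partners in the current matching, and the one closest to $i_0$ is reached from a further buyer. This is a contradiction.

The final vector is supported, so it is the greatest supported vector. Starting the auction from $u^\F+\Delta$ gives $\Phi(u^\F)\le\Phi(u^\F+\Delta)$, which is the inequality.

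For the running time, perform consecutive decreases with the same set $B$ in one step. A tight pair with its buyer in $B$ is lost only when the price passes her budget, which happens at most once per pair. Each $u_i$ reaches zero at most once. So there are $O(|A|(|\F|+1))$ such events and augmentations, and between them $B$ only grows. \qed
\end{proof}

\section{An ascending price algorithm for subadditive buyers}

The algorithm raises reserve prices on the items in $O(\log n)$ phases. In each phase it either halves its bound on the number of buyers who have not been priced out, or finds many disjoint bundles that are worth more than their reserves. In the second case it calls a selling procedure, which we describe first.

\subsection{Selling procedure}

The input of \textsc{Sell} is a set $A$ of buyers, a number $U>0$, and disjoint ordered sets of items called \emph{lots}. Each lot $T$ has an owner $o(T)\in A$ and a reserve $r(T)\ge0$. A buyer may own several lots. The \emph{margin} of $T$ is $w_{o(T)}(T)-r(T)$. We require that $w_{o(T)}(T)\le U$ and that every margin is at least $U/(6n)$. Put
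\[
\kappa=\lceil\log(48n^2)\rceil,\qquad \varepsilon=U/2^\kappa,\qquad \Gamma=48\kappa+103 .
\]

Only prefixes of lots will be sold, and a prefix inherits the reserve of its lot. Scale money so that the budgets, the reserves, the values of all prefixes and $\varepsilon/2$ are integers. For a nonempty prefix $S$, let $S^-$ be $S$ without its last item. The empty prefix of $T$ has price $r(T)$. The \emph{jump} of $S$ is $\pi_u(S)-\pi_u(S^-)\ge0$.

Budget compatibility allows us to undo a jump at a small cost in utility.

\begin{lemma}\label{lem:jump}
Let $x=\pi_u(S)$, and let $\eta$ be a positive integer with $r(S)\le x-\eta$. Call $i\in A$ \emph{critical} if $x-\eta\le b_i<x$. Suppose that $\Delta_i\ge\eta$ for all $i\in A$, and that one of the following holds:
\begin{enumerate}
\item[(i)] no buyer is critical;
\item[(ii)] the jump of $S$ is at least $\eta$, and $\Delta_i\ge\pi_u(S^-)+\eta$ for every critical $i$.
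\end{enumerate}
Then $\pi_{u+\Delta}(S)\le x-\eta$.
\end{lemma}

\begin{proof}
We bound the term of each buyer in $\pi_{u+\Delta}(S)$. If $b_i<x-\eta$, then $b_i+1\le x-\eta$. If $b_i\ge x$, then $v_i(S)-u_i\le x$, and $\Delta_i\ge\eta$ suffices. A critical buyer has $b_i+1>x-\eta\ge\pi_u(S^-)$, and hence $v_i(S^-)-u_i\le\pi_u(S^-)$. Subadditivity and compatibility give $v_i(S)\le v_i(S^-)+b_i$. So $v_i(S)-u_i-\Delta_i\le b_i-\eta<x-\eta$. \qed
\end{proof}

\textsc{Sell} maintains a vector $u$ and a family $\F_0$ of sold prefixes, from distinct lots, that supports $u$. Exactly the buyers with $u_i>0$ receive a bundle. Initially $u=0$ and $\F_0=\emptyset$. A lot is \emph{open} if its owner receives nothing and none of its prefixes is sold.

In each round, \textsc{Sell} forms the following \emph{test families}. Each takes one prefix from every open lot that has a prefix of the required kind.
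\begin{itemize}
\item $\G_\infty$: prefixes with $\pi_u(S^-)\le U$ and $\pi_u(S)>2U$.
\item $\G_0$: prefixes with $r(S)+\varepsilon\le\pi_u(S)\le2U$ such that no buyer of $A$ has a budget in $[\pi_u(S)-\varepsilon,\pi_u(S))$.
\item $\G_{\eta,c}$, for $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,2U\}$ and $c\in\{1,\dots,2U/\eta\}$: prefixes with jump in $[\eta,2\eta)$ and price in $((c-1)\eta,c\eta]$. A lot has at most one such prefix.
\end{itemize}
For each test family $\G$ it computes $u'=u^{\F_0\cup\G}$. Since $\F_0\cup\G$ supports $u$, we have $u'\ge u$. If
\[
\pi_{u'}(S)\le\min\{\pi_u(S),2U\}-\varepsilon/2\quad\text{for some }S\in\G,
\]
it moves to $u'$ and its matching, and starts a new round. If no test family qualifies, it returns the current outcome.

\begin{lemma}\label{lem:sell}
\textsc{Sell} runs in polynomial time. Its outcome serves only buyers of $A$ and is envy-free among them. Every sold bundle is a prefix of a lot $T$ and costs at least $r(T)$. The lots whose owners receive nothing have total margin at most $\Gamma|A|U$.
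\end{lemma}

\begin{proof}
The sum of $\min\{\pi_u(S),2U\}$ over all nonempty prefixes is at most $2Um$, and each move lowers it by at least $\varepsilon/2$. So there are $O(mn^2)$ rounds, each with $O(n^2)$ test families. It remains to prove the last assertion.

Let $t=|A|$ and let $u$ be the final vector. For each test family $\G$ and its vector $u'$,
\begin{equation}\label{eq:stuck}
\pi_{u'}(S)>\min\{\pi_u(S),2U\}-\varepsilon/2\qquad\text{for all }S\in\G.
\end{equation}
We bound each family by applying Lemma~\ref{lem:auction} to $\F_0\cup\G$. The bundles of $\F_0$ contribute nonnegative terms, which we drop.

For $S\in\G_\infty$ we have $\pi_{u'}(S^-)\le U$, so by \eqref{eq:stuck} the jump at $u'$ is at least $U/2$. Apply Lemma~\ref{lem:jump}(ii) at $u'$ with $\eta=U/2$ and $\Delta\equiv2U$. Each price falls by at least $U/2$, and so $|\G_\infty|\le4t$.

For $\G_0$ take $\Delta\equiv\varepsilon$. Lemma~\ref{lem:jump}(i) gives $\pi_{u'+\Delta}(S)\le\pi_{u+\Delta}(S)\le\pi_u(S)-\varepsilon$. By \eqref{eq:stuck} this is at least $\varepsilon/2$ below $\pi_{u'}(S)$. So $|\G_0|\le2t$.

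For $\G_{\eta,c}$, let $t_{\eta,c}$ count the buyers of $A$ with budgets in $[(c-2)\eta,c\eta)$. Take $\Delta_i=2U$ for these buyers and $\Delta_i=\eta$ for the others. Lemma~\ref{lem:jump}(ii) gives $\pi_{u'+\Delta}(S)\le\pi_{u+\Delta}(S)\le\pi_u(S)-\eta$, which is at least $\eta/2$ below $\pi_{u'}(S)$. Hence
\[
|\G_{\eta,c}|\cdot\eta/2\le t\eta+2Ut_{\eta,c}.
\]
There are $2U/\eta$ values of $c$, and $\sum_c t_{\eta,c}\le2t$. So the jumps in $\bigcup_c\G_{\eta,c}$ have total length at most $2\eta\sum_c|\G_{\eta,c}|\le24tU$. Summing over $\eta$, the jumps of length at least $\varepsilon$ that lie in open lots and end at a price at most $2U$ have total length at most $24(\kappa+2)tU$.

Now consider an open lot $T$ that contributes to neither $\G_\infty$ nor $\G_0$. Its owner has $u_{o(T)}=0$, so $\pi_u(T)\ge w_{o(T)}(T)$. Let $S^*$ be the first prefix whose price is at least $w_{o(T)}(T)$. The jumps up to $S^*$ add up to at least the margin of $T$. Also $\pi_u(S^*)\le2U$, since $T$ does not contribute to $\G_\infty$.

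Since $T$ does not contribute to $\G_0$, every price up to that of $S^*$ lies in $[r(T),r(T)+\varepsilon)$ or in one of the intervals $(b_i,b_i+\varepsilon]$. The jumps shorter than $\varepsilon$ are therefore contained in $t+1$ intervals of length $2\varepsilon$. Their total length is at most $4n\varepsilon\le U/(12n)$, which is at most half the margin. So the longer jumps make up at least half the margin, and all such lots have total margin at most $48(\kappa+2)tU$.

Every other lot whose owner receives nothing has a prefix in $\F_0$, $\G_0$ or $\G_\infty$. There are at most $7t$ of these, each with margin at most $U$. The total is at most $\Gamma tU$. \qed
\end{proof}

\subsection{Detailed description}

Let $O$ be the given allocation, with $W=\LW(O)>0$. Order the items so that every $O_i$ is an interval. All bundles considered below are intervals in this order. Put
\[
K=1152\,\Gamma,\qquad \Lambda=\lfloor\log n\rfloor+1,\qquad \rho=\frac{W}{600K\Lambda}.
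\]
The algorithm stops as soon as it finds an envy-free outcome with revenue at least $\rho$.

\subsubsection{Single items.}
Compute a maximum-weight matching for the weights $v_i(\{j\})$, together with an optimal dual solution $(u^0,y^0)\ge0$. Thus $u^0_i+y^0_j\ge v_i(\{j\})$, with equality on matched pairs, and unmatched buyers and items have dual value zero.

For $\theta\ge0$, sell to each matched buyer with $u^0_i\ge\theta$ her item $j$ at price $y^0_j+\theta$. This price is at most $v_i(\{j\})\le b_i$. Every buyer has utility $\max\{u^0_i-\theta,0\}$, so the outcome is envy-free. The algorithm tries $\theta=0$ and each of the numbers $a_s$ defined below. If it does not stop, then
\begin{equation}\label{eq:single}
y^0(J)<\rho\qquad\text{and}\qquad|\{i:u^0_i\ge a_s\}|<\rho/a_s\quad\text{for all }s.
\end{equation}

\subsubsection{Phases.}
Set the reserve prices to $y=2y^0$ and the set of active buyers to $A=I$. For $s=0,\dots,\Lambda-1$, put
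\[
t=t_s=n/2^s,\qquad a=a_s=64\rho/t_s,
\]
and perform the following steps.

\begin{enumerate}
\item Set $z_j=0$ for all items. Scan the pairs $(i,T)$ such that $i\in A$ and $T$ is an interval with $a\le w_i(T)\le6a$, in nondecreasing order of the right endpoint of $T$. The \emph{gain} of the pair is $g=w_i(T)-y(T)$. A buyer is \emph{full} once her recorded pairs have total gain at least $Ka$. If $i$ is not full and $g\ge z(T)+a/n$, record the pair and add $g$ to $z_j$, where $j$ is the right endpoint of $T$.
\item If more than $t/4$ buyers are full, go through the recorded pairs in reverse order, and keep each pair whose interval is disjoint from those already kept. Make each kept pair $(i,T)$ a lot with owner $i$ and reserve $\max\{y(T),a/2\}$. Return the outcome of \textsc{Sell} on $A$ with $U=6a$.
\item Otherwise replace $y$ by $\frac{n}{n-1}(y+z)$. Remove from $A$ every buyer $i$ who is not full and has $u^0_i<a$, and give her the threshold $\theta_i=a$.
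\end{enumerate}

A gain is at most $6a$, so each buyer records total gain at most $(K+6)a\le2Ka$ in a phase. By \eqref{eq:single}, Step 3 leaves at most $t/4+t/64\le t/2$ active buyers. Hence $|A|\le t_s$ at the start of phase $s$.

\subsection{Main result}

We first show that removed buyers are priced out for good.

\begin{lemma}\label{lem:removed}
From the moment buyer $i$ is removed, $w_i(S)<\max\{y(S),\theta_i\}$ for every interval $S$.
\end{lemma}

\begin{proof}
Reserve prices only increase, so consider the phase in which $i$ is removed. Call an interval $T$ \emph{good} if $a\le w_i(T)\le6a$. Buyer $i$ never became full. Whether or not the pair $(i,T)$ was recorded, at the end of Step 1 a good interval satisfies
\[
w_i(T)<y(T)+z(T)+a/n\le y(T)+z(T)+w_i(T)/n .
\]
So $w_i(T)<y(T)$ after Step 3.

Call an item $j$ \emph{large} if $v_i(\{j\})\ge4a$. Since $u^0_i<a$, a large item has
\[
y_j\ge2y^0_j>2\big(v_i(\{j\})-a\big)\ge v_i(\{j\})+2a .
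\]

An interval of liquid value at least $a$ with no large item can be partitioned into good intervals. Indeed, repeatedly cut off the shortest prefix of liquid value at least $a$, which has liquid value below $5a$. Then merge the remainder, of liquid value below $a$, into the last part.

Now let $w_i(S)\ge a=\theta_i$, as otherwise there is nothing to prove. If $S$ has no large item, it is a disjoint union of good intervals, and subadditivity gives $w_i(S)<y(S)$. If it has $\lambda\ge1$ large items, deleting them leaves at most $2\lambda$ intervals. Each of these either splits into good intervals or has liquid value below $a$. The surplus of $2a$ on each large item pays for the latter kind, so again $w_i(S)<y(S)$. \qed
\end{proof}

\begin{lemma}\label{lem:revenue}
An outcome returned in Step 2 is envy-free and has revenue at least $\rho$.
\end{lemma}

\begin{proof}
A kept pair with gain $g$ has $a/n\le g\le6a$. Its margin is at least $\min\{g,a/2\}$, hence at least $g/12$ and at least $a/n=U/(6n)$. So the input to \textsc{Sell} is valid.

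Active buyers have no envy by Lemma~\ref{lem:sell}. A buyer $i$ removed in an earlier phase has $\theta_i\le a/2$. A sold bundle $S$ is an interval and costs at least $\max\{y(S),a/2\}$, which exceeds $w_i(S)$ by Lemma~\ref{lem:removed}. Its price thus exceeds her budget or her value, and she has no envy either.

The recorded pairs have total gain at least $Kat/4$. Charge each discarded pair to a kept pair $(i,T)$ that intersects it and was recorded later. The right endpoint of the discarded interval lies in $T$. So the total gain charged to $(i,T)$ is at most the value of $z(T)$ just before $(i,T)$ was recorded, and this is at most the gain of $(i,T)$. The kept pairs therefore have total gain at least $Kat/8$.

By Lemma~\ref{lem:sell}, the lots whose owners receive nothing have total gain at most $12\cdot\Gamma t\cdot6a=Kat/16$. The other lots have total gain at least $Kat/16$, and each owner accounts for at most $2Ka$. So at least $t/32$ buyers receive a bundle. Each pays at least $a/2$, for a total of at least $ta/64=\rho$. \qed
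\end{proof}

\begin{theorem}\label{thm:upper}
Let the buyers be monotone, subadditive and budget compatible. Given an allocation $O$, one can compute deterministically, in polynomial time with value queries, an envy-free outcome with revenue $\Omega(\LW(O)/\log^2n)$. In particular, $\OPT=\Omega(\LW^*/\log^2n)$.
\end{theorem}

\begin{proof}
The algorithm queries only intervals and runs in polynomial time, and $\rho=\Omega(W/\log^2n)$. By Lemma~\ref{lem:revenue} it suffices to show that it stops with an outcome.

Suppose that it completes all $\Lambda$ phases. Then $|A|\le n/2^\Lambda<1$, so every buyer has been removed. The $O_i$ are disjoint intervals, so Lemma~\ref{lem:removed} gives $W\le y(J)+\sum_i\theta_i$. We have $\sum_i\theta_i\le\sum_s t_sa_s=64\Lambda\rho$. In each phase $z(J)\le2Kat=128K\rho$. Since $\Lambda\le n$ and $(\frac n{n-1})^n\le4$, inequality \eqref{eq:single} gives $y(J)\le4(2\rho+128K\Lambda\rho)$. Altogether $W<600K\Lambda\rho=W$, a contradiction. \qed
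\end{proof}

\begin{corollary}\label{cor:approx}
For monotone, subadditive, budget compatible buyers there is a randomized polynomial-time algorithm with demand and value queries that always returns an envy-free outcome and has expected revenue $\Omega(\LW^*/\log^2n)$. For submodular buyers there is a deterministic one that uses only value queries.
\end{corollary}

The proof only has to supply a constant approximation to $\LW^*$. It is in Appendix~\ref{app:lw}.

\section{Limits of envy-free pricing}

We construct a market in which certain buyers, the \emph{customers}, would pay a large amount for disjoint sets of items. Two teams of \emph{blockers} prevent these sales, unless both teams can be satisfied with a separate pool of \emph{prize items}. Whether this is possible will depend on an instance of set disjointness. The notation of this section is independent of the previous one.

\subsection{Detailed description}

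Let $k$ be a large power of two, and put
\begin{gather*}
d=4\log k,\quad C=\lfloor k/\log k\rfloor,\quad N=Cd,\quad D=2^k,\quad \rho=2^ND,\\
G=8D,\quad Q=G+3,\quad L=4Qk^4,\quad H=2L^{N+1}.
\end{gather*}
There are $C$ \emph{classes} $c=0,\dots,C-1$, with values $V_c=2^{(c+1)d}$. There are $N$ \emph{levels} $\ell=cd+s$, where $0\le s<d$. Level $\ell$ has price $x_\ell=2^\ell=2^sV_c/k^4$ and step $H_\ell=L^{N-\ell}$. For $0\le s\le d$ let $\sigma_s=Q(2^s+4k^2)$. Then
\begin{equation}\label{eq:sigma}
\frac{\sigma_s}{L}=\frac{2^s}{4k^4}+\frac1{k^2},\qquad \sigma_{s+1}-\sigma_s\ge G+3 .
\end{equation}

\subsubsection{Slots, customers and floor buyers.}
A \emph{slot} is a set of $LH$ items, and all slots are disjoint. A \emph{type} is a pair $(h,\varphi)$ with $h\in\{0,\dots,k-1\}$ and $\varphi\in\{D+1,\dots,2D\}$. Class $c$ has $2^N/V_c$ slots of each type, so $k\rho/V_c$ slots in all. For a slot $T$ let $\nu_T(S)=\lfloor|S\cap T|/H\rfloor$.

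Each slot of class $c$ has one customer. She has budget $V_c$ and additive value $V_c/(LH)$ for each item of her slot. Class $c$ also has $2k^2$ \emph{floor buyers} per slot. Each has budget $V_c/k^4$ and additive value $V_c/k^4$ for every item of the class. These buyers value no other items.

\subsubsection{Blockers.}
Each of the two teams has a \emph{gadget} at every level $\ell$. The gadget consists of groups $g=1,\dots,G$, each of $20\cdot2^{N-\ell}$ identical buyers. So it has $160\rho/x_\ell$ members. Let $P$ be the total number of blockers.

There are $4HP^2$ prize items, outside the slots. Fix $Z=\lfloor e^{H/8}\rfloor$ partitions of them into $P$ parts, such that any two parts from different partitions share at least $2H$ items. Such partitions exist. If all items choose their parts uniformly and independently, a given pair of parts fails with probability at most $e^{-H/2}$ by the Chernoff bound, and $Z^2P^2e^{-H/2}<1$.

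Each team holds a subset of these partitions as its private input. For a given team, let
\[
\zeta(S)=\max\big\{0,\ \max_R\,(H-|R\setminus S|)\big\},
\]
where $R$ ranges over the parts of the team's partitions. Adding an item to $S$ raises $\zeta(S)$ by at most one. Since $|R|\ge2H$, $\zeta(S)>0$ implies $|S|\ge H$.

Fix a gadget at level $\ell=cd+s$, and write $x=x_\ell$ and $\gamma=x/(4D)$. Group $g$ has budget $b_g=x+g\gamma\le3x$, and we put $b_0=x$.

An \emph{$h$-mark} is an odd multiple of $2^h$ in $\{1,\dots,G\}$. Given $h$ and $g$, let $g^+$ be the least $h$-mark that is at least $g$. Let $g^-$ be the greatest $h$-mark below $g$, or $0$ if there is none. Let $\beta$ be the number of $h$-marks below $g$. Whenever $g^+$ exists, we have $g^+-g^-\le2^{h+1}\le D$, and for each slot $T$ of class $c$ and type $(h,\varphi)$ we define
\[
e_{g,T}(S)=x\big(\nu_T(S)-\sigma_s-\beta\big)+\gamma(\varphi+g^-).
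\]
Let $e_g(S)$ be the maximum of these quantities and $0$. The valuation of group $g$ is
\[
v_g(S)=f(|S|)+\max\{f(\zeta(S)),\,e_g(S)\},\qquad f(q)=x\min\{L,\lceil q/H_\ell\rceil\}.
\]

We record three facts about a slot $T$ of class $c$ and type $(h,\varphi)$, and a group $g$ for which $g^+$ exists.
\begin{enumerate}
\item[(a)] All groups $g'\in(g^-,g^+]$ have $e_{g',T}=e_{g,T}$.
\item[(b)] If $g^->0$, then $e_{g^-,T}\ge e_{g,T}+3x/4$. Indeed, passing from $g$ to $g^-$ lowers $\beta$ by one and lowers the last term by at most $\gamma D=x/4$.
\item[(c)] $e_{g,T}(S)\le x(\nu_T(S)-\sigma_s)+x/2$, because $g^-\le\beta D$ and $\varphi\le2D$. So $e_g\le xL$, and $e_{g,T}(S)>0$ implies $\nu_T(S)\ge\sigma_s$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
All buyers are monotone, subadditive and budget compatible.
\end{lemma}

\begin{proof}
Only the blockers need an argument. Let $\psi(S)=\max\{f(\zeta(S)),e_g(S)\}$. This function is monotone, is at most $xL$, and vanishes when $|S|<H$. So $v_g$ is monotone, $v_g(\emptyset)=0$, and $v_g(\{j\})=x\le b_g$.

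Since $H\ge H_\ell$, we have $\psi(S\cup S')-\psi(S)\le\min\{xL,\,x\lceil|S'|/H_\ell\rceil\}=f(|S'|)$. If $\psi(S\cup S')=0$, subadditivity follows from that of $f$. Otherwise we may assume that $|S|\ge H/2\ge LH_\ell$. Then $f(|S|)=f(|S\cup S'|)=xL$, and hence $v_g(S\cup S')-v_g(S)\le f(|S'|)\le v_g(S')$. \qed
\end{proof}

\subsection{Main result}

Fix an envy-free outcome. We call level $\ell=cd+s$ \emph{protected} if every sold bundle $S$ with $\nu_T(S)\ge\sigma_s$, for some slot $T$ of class $c$, costs more than $x_\ell$.

In a gadget, the \emph{base value} of $S$ is $f(|S|)+f(\zeta(S))$. It is a multiple of $x$, is the same for all groups, and is at most $v_g(S)$. The bundle $X$ of a member of group $g$ is \emph{special} if $v_g(X)$ exceeds its base value. In that case $v_g(X)=xL+e_{g,T}(X)$ for a slot $T$ with $\nu_T(X)\ge\sigma_s$. Moreover, $v_{g'}(X)\ge xL+e_{g',T}(X)$ whenever the last term is defined. If the buyer pays $p$ and has utility $u$, and $T$ has type $(h,\varphi)$, then
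\begin{equation}\label{eq:phase}
\gamma\varphi\equiv u+(p-b_{g^-})\pmod x .
\end{equation}

The next lemma is the core of the construction. Each $h$ by itself offers too few special bundles, and the marks prevent the buyers from combining many values of $h$.

\begin{lemma}\label{lem:gadget}
Consider a gadget at a protected level. Let $E$ be a multiple of $x$ that is at least the base value of every member's bundle.
\begin{enumerate}
\item[(i)] No member has utility greater than $E$.
\item[(ii)] If all members have utility at least $E-x/4$, then no member has a special bundle.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The members of a group are identical, so they have equal utility. Suppose that the highest utility $u$ in the gadget exceeds $E$. Let $\{g_1,\dots,g_2\}$ be a maximal run of consecutive groups with utility $u$, and let $\lambda$ be its length. Every member of these groups has a special bundle.

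Take such a member, in group $g$, with payment $p$ and with slot $T$ of type $(h,\varphi)$. By (a), the groups in $[g,g^+]$ value her bundle at least as much as she does, and they can afford it. So they have utility $u$, and $g^+\le g_2$.

Next, $p>b_{g^-}$. If $g^-=0$, this holds because the level is protected. Otherwise it holds because, by (b), group $g^-$ would get more than $u$ from her bundle if it could afford it. Also $p>b_{g_1-1}$. This is clear if $g_1-1\le g^-$. Otherwise group $g_1-1$ lies in $(g^-,g^+]$ and has utility below $u$, so by (a) it must be unable to afford the bundle. Therefore
\[
\max\{b_{g^-},b_{g_1-1}\}<p\le b_{g^+}\le b_{g_2}.
\]

We count the types that can occur. For each $h$ we have $p-b_{g^-}\in(0,2^{h+1}\gamma]$, so \eqref{eq:phase} allows at most $2^{h+1}$ values of $\varphi$. The indices $h$ with $2^h<\lambda$ thus give fewer than $4\lambda$ types.

If $2^h\ge\lambda$, then $g^+$ lies in the run and is divisible by $2^{\lceil\log\lambda\rceil}$. The run contains at most one such integer, and this integer determines $h$ and $g^-$. Since $p\in(b_{g_1-1},b_{g_2}]$, congruence \eqref{eq:phase} then allows at most $\lambda$ values of $\varphi$.

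So fewer than $5\lambda$ types occur. Each type has $2^N/V_c$ slots. By \eqref{eq:sigma}, each slot accommodates at most $L/\sigma_s<4V_c/x$ special bundles. This gives fewer than $20\lambda\cdot2^N/x$ bundles. But the run has exactly $20\lambda\cdot2^N/x$ members, a contradiction.

(ii) Suppose that a member of group $g$ has a special bundle, with utility $u$ and payment $p$. By (i), $u\in[E-x/4,E]$. Again $p>b_{g^-}$: either $g^-=0$, or group $g^-$ would otherwise have utility at least $u+3x/4>E$. Thus $p-b_{g^-}\in(0,x/4]$. By \eqref{eq:phase}, $\gamma\varphi$ is congruent modulo $x$ to a number in $(-x/4,x/4]$. This is impossible, since $\gamma\varphi\in(x/4,x/2]$. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If the two teams hold no common partition, then $\OPT\le2^{16}\rho$.
\end{lemma}

\begin{proof}
Suppose that members of both teams hold bundles $X,X'$ with positive $\zeta$, witnessed by parts $R,R'$. These parts come from different partitions. Since $X$ and $X'$ are disjoint, $R\cap R'\subseteq(R\setminus X)\cup(R'\setminus X')$. So $|R\cap R'|<2H$, which is false. Hence in one team, the \emph{losing} team, every member's bundle has $\zeta=0$.

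\smallskip\noindent\emph{Protection.} We show by induction on $s=0,\dots,d$ that
\begin{equation}\label{eq:protect}
\text{a sold bundle with }\nu_T\ge\sigma_s\text{ for a slot $T$ of class $c$ costs more than }2^sV_c/k^4 .
\end{equation}
Some floor buyer of class $c$ holds at most $LH/(2k^2)<\sigma_0H/2$ items of the class. She would strictly prefer a bundle with at least $\sigma_0H$ such items at any price up to her budget. This proves the case $s=0$.

Assume \eqref{eq:protect} for some $s<d$, and consider the losing team's gadget at level $cd+s$. By Lemma~\ref{lem:gadget}(i) with $E=xL$, its members have utility at most $xL$. Let $\nu_T(S)\ge\sigma_{s+1}$, where $T$ has type $(h,\varphi)$. The group $g=G-2^h$ is an $h$-mark and has $b_g\ge2x$. By \eqref{eq:sigma} and $\beta<G$, we have $v_g(S)\ge xL+4x>xL+b_g$. So if $S$ is sold, it costs more than $b_g\ge2x$. This completes the induction. In particular, all levels are protected.

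\smallskip\noindent\emph{Customers and floor buyers.} Consider a customer of class $c$ with slot $T$, bundle $X$ and payment $p$. By \eqref{eq:protect} and her budget, $\nu_T(X)<\sigma_d$. If $\nu_T(X)<\sigma_0$, then $p\le V_c\sigma_0/L\le2V_c/k^2$. If $\sigma_s\le\nu_T(X)<\sigma_{s+1}$, then \eqref{eq:sigma} and \eqref{eq:protect} give
\[
p\le V_c\sigma_{s+1}/L<p/2+V_c/k^2,
\]
so again $p\le2V_c/k^2$. The customers of one class thus pay at most $2\rho/k$ in total. The budgets of its floor buyers also add up to $2\rho/k$. Over all classes, these buyers pay at most $4\rho$.

\smallskip\noindent\emph{Blockers.} Fix either team. Give a nonempty bundle $X$, held by a member at level $\ell$, a \emph{rank} $\omega$ as follows:
\[
\omega=\begin{cases}
1&\text{if }|X|\le H_\ell,\\
L&\text{if }|X|>H_\ell\text{ and }\zeta(X)=0,\\
L+1&\text{if }0<\zeta(X)\le H_\ell,\\
2L&\text{if }\zeta(X)>H_\ell .
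\end{cases}
\]
The base value of $X$ at level $\ell$ is at most $\omega x_\ell$. At any level $\ell'>\ell$ it is at least $\omega x_{\ell'}$, because $H_\ell\ge LH_{\ell'}$. The rank of a gadget is the highest rank of its members' bundles. A gadget that receives no items pays nothing.

Fix $\omega$, and let $\ell_0$ be the lowest level at which the team's gadget has rank $\omega$. A bundle of rank $\omega$ is sold there for at most $3x_{\ell_0}$. Consider a gadget of rank $\omega$ at a level $\ell\ge\ell_0+4$, and put $E=\omega x_\ell$. Its members can afford that bundle, so they have utility at least $E-3x_{\ell_0}\ge E-x_\ell/4$. By Lemma~\ref{lem:gadget}(ii), none of them has a special bundle. So each has value at most $E$ and pays at most $3x_{\ell_0}$.

Members at levels $\ell_0,\dots,\ell_0+3$ have budgets at most $24x_{\ell_0}$. The team has at most $320\rho/x_{\ell_0}$ members at levels $\ell_0$ and above. So its gadgets of rank $\omega$ pay at most $7680\rho$. With two teams and four ranks, the total revenue is at most $8\cdot7680\rho+4\rho\le2^{16}\rho$. \qed
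\end{proof}

\begin{lemma}\label{lem:yes}
In every instance, $\LW^*\ge Ck\rho$. If the teams hold a common partition, then $\OPT\ge Ck\rho$.
\end{lemma}

\begin{proof}
Giving each customer her slot has liquid welfare $Ck\rho$. Given a common partition, charge each customer her value $V_c$, and give each blocker a different part for free. A blocker then has utility $2xL$, which is her greatest possible value. A customer values no bundle other than her own. A floor buyer values only the slots of her class, and cannot afford them. So the outcome is envy-free. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For infinitely many $n$ there are $m=n^{\Theta(\log n)}$ and $\alpha=\Omega(\log^2n/\log\log n)$ such that the following hold for markets with $m$ items and $n$ monotone, subadditive, budget compatible buyers.
\begin{enumerate}
\item[(i)] Some market has $\LW^*>0$ and $\OPT\le\LW^*/\alpha$.
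\item[(ii)] Every randomized algorithm that always returns an envy-free outcome and has expected revenue at least $\OPT/\alpha$ needs $2^{m^{1-o(1)}}$ bits of communication with the buyers in the worst case. The same bound holds for the number of demand and value queries.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $N=\Theta(k)$, $n=2^{\Theta(k)}$, $H=2^{\Theta(k^2)}$ and $m=H\cdot2^{O(k)}$. So $m=n^{\Theta(\log n)}$ and $H=m^{1-o(1)}$. Put $\alpha=Ck/2^{17}=\Omega(\log^2n/\log\log n)$. Part (i) follows from Lemmas~\ref{lem:valid}, \ref{lem:no} and~\ref{lem:yes}.

For (ii), let two players hold the inputs of the two teams and simulate the algorithm. If the inputs are disjoint, the revenue never exceeds $2^{16}\rho$. If they intersect, the expected revenue is at least $2^{17}\rho$. The budgets add up to $O(k^2\rho)$, so the revenue then exceeds $2^{16}\rho$ with probability $\Omega(1/k^2)$.

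Hence $O(k^2)$ independent runs decide set disjointness on $Z$ elements with bounded error. This requires $\Omega(Z)$ bits \cite{Raz}. One run therefore needs $\Omega(Z/k^2)=2^{m^{1-o(1)}}$ bits. The answer to a demand or value query has $O(m)$ bits in these markets, which gives the bound on queries. \qed
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:approx}}\label{app:lw}

By Theorem~\ref{thm:upper} it suffices to find an allocation with liquid welfare $\Omega(\LW^*)$. If $v_i$ is monotone submodular, then so is $w_i$. The greedy algorithm of \cite{LLN} then gives a $2$-approximation with value queries.

For subadditive buyers, discard those with $b_i=0$, whose valuations vanish by compatibility. Consider the linear program that maximizes $\sum_{i,S}\xi_{iS}v_i(S)$ over $\xi\ge0$, subject to
\[
\sum_S\xi_{iS}\le1,\qquad\sum_S\xi_{iS}v_i(S)\le b_i\quad(i\in I),\qquad\qquad\sum_{i}\sum_{S\ni j}\xi_{iS}\le1\quad(j\in J).
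\]
Its value is at least $\LW^*$: for an optimal allocation $O$, take $\xi_{iO_i}=w_i(O_i)/v_i(O_i)$ whenever $v_i(O_i)>0$. The dual constraints have the form $u_i+y(S)\ge(1-\lambda_i)v_i(S)$. They hold trivially when $\lambda_i\ge1$, and are otherwise separated by a demand query at prices $y/(1-\lambda_i)$. So the ellipsoid method finds an optimal solution of polynomial support.

Take a pair $(i,S)$ in the support with $v_i(S)>0$. Repeatedly cut from $S$ an inclusion-minimal piece of value at least $b_i$, until the remainder has value below $b_i$. By compatibility, each piece has value at most $2b_i$.

If there are at least $\lceil v_i(S)/b_i\rceil$ pieces, keep exactly that many. Their liquid values add up to at least $v_i(S)$. Otherwise keep all the pieces and the remainder. By subadditivity, their liquid values add up to at least $v_i(S)/2$. In both cases at most $1+v_i(S)/b_i$ sets are kept.

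Give each kept set the weight $\xi_{iS}/2$. Every buyer and every item then has total weight at most one. This is a feasible solution of the configuration LP for the valuations $w_i$, with value at least $\LW^*/4$. Feige \cite{Fei} showed that, for monotone subadditive valuations, any feasible solution of this LP can be rounded in randomized polynomial time to an allocation with at least half its value in expectation. The resulting allocation has expected liquid welfare at least $\LW^*/8$. \qed

\end{document}
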